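# Undecidability of the exact limit of the proximal saddle point dynamics

Claude

*Autonomous unpublished manuscript*

***Abstract*—The gradient dynamics of a proximally regularized Lagrangian are known to converge to a solution of any convex program that has a saddle point. We show that no algorithm can tell exactly which solution. We construct a single convex quadratic program, with rational data and a half-line of optima, for which it is undecidable whether the trajectory from a given rational initial condition converges to the nearest saddle point. In strongly convex variants, where the dynamics are contracting, it is undecidable whether a given constraint is ever violated, and the decay exponent of a given trajectory cannot be approximated. The examples lack strict complementarity, and the results concern exact trajectories: for rational convex quadratic programs, the limit can be computed to any prescribed accuracy.**

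***Index Terms*—Convex optimization, proximal method, saddle point dynamics, undecidability.**

## I. Introduction

Primal-dual gradient dynamics solve a convex program by descending its Lagrangian in the primal variable and ascending it in the multipliers [2]. Without strict convexity they may oscillate. Goldsztajn and Paganini [12] removed this defect through a proximal minimization in the primal variable: if there is a saddle point, then every trajectory of the regularized dynamics converges to one, however large the optimal set.

A sharper theorem would say which solution is reached. For a quadratic program with equality constraints the answer is simple. The field is affine and monotone, hence orthogonal to the set of saddle points, so the limit is the saddle point nearest to the initial condition. With inequality constraints the dynamics are still piecewise linear and non-expansive. One could hope at least for a test of whether the simple answer remains valid.

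We prove that no such test exists, even for one fixed quadratic program, because the dynamics can simulate an arbitrary computation. This does not require poor conditioning. The simulation also runs on problems whose Hessian and constraint matrix are arbitrarily close to $3I$ and $I$, where any two trajectories approach each other exponentially. The only nonlinearity is the projection that keeps the multipliers non-negative.

The proof must overcome three obstacles. The dynamics contract, so the computation has to take place at ever smaller scales. They derive from a Lagrangian, so the influence between two multipliers is reciprocal. And a bounded state can hold unbounded memory only if the errors of the simulation decay geometrically.

Section II states the main theorem and encodes a computation in a piecewise linear recursion. Section III realizes this recursion in the dynamics. Section IV draws the consequences, Section V concludes, and the Appendix contains the error estimates.

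### A. Background and prior work

Well-posedness and convergence of projected primal-dual dynamics are treated in [7]. Under strong convexity, smoothness and a rank condition, exponential stability was proved in [15] for an augmented Lagrangian, and in [18] for the proximal dynamics considered here. These results bound the distance to a unique saddle point. Our strongly convex examples obey bounds of the same kind.

The closest results on selection among optima concern computational complexity. Disser and Skutella [10] showed that the simplex method can solve NP-hard problems during its execution. Fearnley and Savani [11] showed that finding the optimum chosen by Dantzig's rule is PSPACE-complete. Online gradient descent can also carry out polynomial-space computations [6]. All these questions are decidable.

Undecidability is familiar for general nonlinear and piecewise linear systems [3], [5], [14], [16]; see [4] for a survey. It also holds in some structured classes, such as potential wells [17] and replicator dynamics [1]. Those constructions choose the vector field with a freedom that a convex quadratic program does not offer. We know of no published undecidability result for saddle point dynamics of convex programs.

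We borrow three ideas from this literature and its neighbors: storing a counter in a small real number, as in [14], [16]; using a periodic clock to pass data between registers [5]; and embedding a given system in a gradient system with an indefinite metric [8].

## II. Problem formulation and main result

Consider the quadratic program

$$\underset{x\in\mathbb R^N}{\text{minimize}}\ \ \tfrac12x^\top Hx-\hat\nu^\top Ax,\quad\text{subject to } Ax\le0, \tag{1}$$

where $H\succeq0$ and $A$ are $N\times N$ matrices and $\hat\nu\in\{0,1\}^N$. The pair $(0,\hat\nu)$ is a saddle point. We call constraint $i$ *degenerate* if $\hat\nu_i=0$.

The method of [12] adds $\frac12\|x-z\|^2$ to the Lagrangian and minimizes over $x$. Writing $x$ for the minimizer, the resulting dynamics are

$$\dot z=x-z,\qquad\dot\nu=[Ax]^+_\nu. \tag{2}$$

Here the projection replaces $(Ax)_i$ by its positive part when $\nu_i=0$. We use three facts from [12, Props. 6 and 8, Thm. 11]: Carathéodory solutions exist for all $t\ge 0$ and are unique; the distance to each saddle point is non-increasing; and each solution converges to a saddle point.

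With $y=\nu-\hat\nu$ and $\rho=[Ax]^+_\nu-Ax$, the equations read

$$(I+H)x=z-A^\top y,\qquad\dot z=x-z,\qquad\dot y=Ax+\rho. \tag{3}$$

If $\|(z,y)(0)\|<1$, then the non-degenerate multipliers remain positive. Therefore

$$\rho_i=0\ \text{ if }\hat\nu_i=1;\qquad y_i\ge0,\ \ \rho_i\ge0,\ \ y_i\rho_i=0\ \text{ if }\hat\nu_i=0. \tag{4}$$

Conditions (3)–(4) are invariant under positive scaling. We may thus work with initial conditions of any size and scale them down at the end. Also,

$$\frac{d}{dt}\frac{\|(z,y)\|^2}{2}\le-z^\top\big(I-(I+H)^{-1}\big)z-y^\top A(I+H)^{-1}A^\top y, \tag{5}$$

and the same bound holds for the difference of two solutions. If $(H,A)$ is close to $(3I,I)$, then the dynamics contract at rate at least $1/5$.

*Definition 1:* A *counter machine* has finitely many states, counters with values in $\mathbb N$, and transitions. A transition has a source state, a target state, possibly a guard requiring one counter to be zero or to be non-zero, and an increment in $\{-1,0,1\}$ for each counter. Exactly one transition is enabled in each configuration, and it keeps the counters non-negative. There is an initial state, and a halting state whose only transition changes nothing. The input $w\in\mathbb N$ is the initial value of the first counter; the others start at zero.

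There is a counter machine whose set of halting inputs is complete among recursively enumerable sets, and hence undecidable [13].

*Theorem 1:* Fix a counter machine and $\varepsilon>0$. There exist $N$, a vector $\hat\nu\in\{0,1\}^N$, a rational positive definite matrix $H_*$ of order $N-1$, and a rational invertible matrix $A$ of order $N$, such that

$$\|H_*-3I\|<\varepsilon,\qquad\|A-I\|<\varepsilon,\qquad Ae_N=e_N,\qquad\hat\nu_N=0,$$

and the following holds. From each input $w$ one can compute a rational initial condition, within $\varepsilon$ of $(0,\hat\nu)$ and with $z_N(0)=\nu_N(0)=0$, such that for $H=\operatorname{diag}(H_*,h)$ and every $h\ge0$:

(a) If the machine does not halt on $w$, then $z_N\equiv\nu_N\equiv0$ and $\|(z,y)(t)\|\le e^{-t/5}$.

(b) If it halts, then $\nu_N(t)>0$ for some $t$, and there is $c>0$ such that $z_N(t)\le-c\,e^{-ht/(1+h)}$ for all large $t$.

The proof is completed in Section III. Its first step is a homogeneous recursion that simulates the machine and tolerates decaying errors. We write $\xi^\pm=\max\{\pm\xi,0\}$ componentwise, and $\mathbf1$ for the vector of ones. Constants implicit in $O(\cdot)$ never depend on $w$, on time indices, or on the parameter $\delta$ introduced later.

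*Lemma 2:* There exist a rational $d\times d$ matrix $W$, constants $\eta,M_0>0$, and a computable map $w\mapsto a_0\in\mathbb Q^d\cap[0,M_0]^d$, with the following properties.

(i) $W\mathbf1=\mathbf1$, $W^3=W^2$, and the first two columns of $W$ are equal.

(ii) Suppose that $a_n\ge0$ and

$$\|a_n-(Wa_{n-1})^+\|_\infty\le\eta\,8^{-w}16^{-n}\quad\forall\,n\ge1. \tag{6}$$

Then $a_{n,i}\le M_0$ for all $n$ and all $i\ne1$. The same holds for $i=1$ if the machine does not halt on $w$. If it halts, then $\liminf_n2^{-n}a_{n,1}>0$.

*Proof:* Call $(u,(s_q),(c_j))$ a *code* for the configuration with state $q_0$ and counters $n_j$ if

$$|u-1|\le\tfrac18,\qquad|s_q-u1_{\{q=q_0\}}|\le\tfrac18,\qquad|8^{n_j}c_j-1|\le\tfrac18$$

for all $q$ and $j$. The function $T(a)=(4a-u)^+-(4a-2u)^+$ equals $0$ for $a\le u/4$ and $u$ for $a\ge u/2$. For a transition $e$ with source $q$, define $\pi_e$ as

$$T(s_q),\qquad\big(T(s_q)+T(c_j)-u\big)^+\qquad\text{or}\qquad\big(T(s_q)-T(c_j)\big)^+,$$

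according to whether $e$ has no guard, requires $n_j=0$, or requires $n_j\ne0$. On a code, $\pi_e=u$ for the enabled transition and $\pi_e=0$ for the others. Let $\iota_{ej}$ be the increments, and define a map $F$ by

$$u\mapsto u,\qquad s_q\mapsto\sum_{e\text{ with target }q}\pi_e,\qquad c_j\mapsto\sum_e\big(8^{-\iota_{ej}}c_j-16(u-\pi_e)\big)^+.$$

It takes a code to a code for the next configuration. It preserves $u$ and each $8^{n_j}c_j$, and it sets each $s_q$ exactly to $0$ or $u$.

Carrying signed quantities as $\xi^+-\xi^-$, we can write $F=F_L\circ\dots\circ F_1$ on codes, where $F_l(a)=(M_la)^+$ and $M_l$ is rational. Let $W_0$ act on $L$ blocks, indexed modulo $L$, by sending block $l-1$ to block $l$ through $M_l$. Append one coordinate $o$, whose row computes $2o+2s_{\rm halt}-u$, with $s_{\rm halt}$ and $u$ read from block $0$. Initially $o=0$, block $0$ holds the exact code of the initial configuration, and block $l$ holds its image under $F_l\circ\dots\circ F_1$ for $0<l<L$.

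To obtain (i), let $K\ge1$ be an integer bounding the entries of $W_0$ in absolute value. Write $a=(a^1,a^2,a^3)$, where $a^1,a^2$ have the dimension of $W_0$ and $a^3$ is a scalar. Put $\bar a=a^1+a^2-2a^3\mathbf1$ and

$$Wa=\Big(W_0\bar a+a^3\mathbf1,\ \ -W_0\bar a+(a^3-2K\mathbf1^\top\bar a)\mathbf1,\ \ a^3-K\mathbf1^\top\bar a\Big).$$

Then $\overline{Wa}=0$ for all $a$, and $Wa=a^3\mathbf1$ when $\bar a=0$. Listing first the coordinates $o$ of $a^1$ and $a^2$, we get (i). We initialize $a^1$ as above, and $a^2,a^3$ at zero.

For (ii), let $\eta_n=\eta8^{-w}16^{-n}$, and let $\varphi_n$ be block $0$ of $a^1_n$, with $\varphi_n=\varphi_0$ for $n<0$. We show by induction that, for small $\eta$, the entries of $a_n^2,a_n^3$ are at most $\eta_n$ and $\varphi_n$ is a code for the configuration after $\lceil n/L\rceil$ steps.

Assume this before time $n$. The last two components of $W(a^1_{n-1},0,0)$ are at most $-K\mathbf1^\top a^1_{n-1}\le-7/8$, so those of $Wa_{n-1}$ are negative. This proves the first assertion. Furthermore, $a^1_n=(W_0a^1_{n-1})^++O(\eta_n)$, and hence $\varphi_n=F(\varphi_{n-L})+O(\eta_n)$. The counters at time $n$ are at most $w+n$. The accumulated errors in $u$ and $8^{n_j}c_j$ are therefore $O(\sum_n8^{w+n}\eta_n)=O(\eta)$, which completes the induction.

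It follows that all blocks are uniformly bounded. If the machine does not halt, then $2s_{\rm halt}-u\le-5/8$, and inductively $o_n\le1/4$. If it halts, then eventually $2s_{\rm halt}-u\ge5/8$, so $o_n\ge2o_{n-1}+3/8$. ∎

## III. Saddle point dynamics that compute

We will make three groups of $d$ multipliers touch zero in turn. Each contact is short, and the impulse supplied by the projection is approximately a positive part. Between contacts, the linear dynamics apply the matrix $W$.

### A. One-way coupling

The contacts will occur at the phases

$$\theta_1=\arcsin\tfrac35,\qquad\theta_2=\tfrac\pi2,\qquad\theta_3=\pi-\theta_1,\qquad\theta_{k+3}=\theta_k+\pi\quad(k\in\mathbb Z),$$

all of which have rational sine and cosine.

We begin with a *core problem* of the form (1) in $\mathbb R^m$. Its constraints are $x\le0$, and exactly the first $3d$ are degenerate. These are split into three groups of size $d$, indexed modulo $3$. The Hessian is $P^{-1}-I$, where

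$$P=\sum_{j\in\{1,3,5\}}\left(\tfrac14+j^2\omega^2\right)\Pi_j.$$

Here $\omega>0$ is small, and the $\Pi_j$ are orthogonal projections with sum $I$. If a cost $b(t)^\top x$ is added, then (3) becomes

$$x=P(z-y-b),\qquad\dot z=x-z,\qquad\dot y=x+\rho. \tag{7}$$

For $b=\rho=0$ this is equivalent to $\ddot y+\dot y+Py=0$ and $z=y+P^{-1}\dot y$. The solution with $z(0)=0$ is then $y(t)=e^{-t/2}\sum_j\zeta_j(\omega t)\Pi_jy(0)$, where

$$\zeta_j(\tau)=\cos j\tau+\frac{1-4j^2\omega^2}{4j\omega}\sin j\tau.$$

Let $R_j$ be the leading $3d\times3d$ submatrix of $\Pi_j$, and let $Z(\tau)=\sum_j\zeta_j(\tau)R_j$. We denote its blocks by $Z_{kl}$ and its block rows by $Z_k$. Note that

$$Z(0)=I,\qquad Z(\tau+\pi)=-Z(\tau),\qquad Z(\tau)^\top=Z(\tau). \tag{8}$$

The last identity is the reciprocity mentioned in the Introduction. It does not prevent one-way coupling at the contact phases.

*Lemma 3:* There is a rational $\kappa>0$, with $\kappa\|W\|_1\le1/2$, such that for every small rational $\omega>0$ one can choose $m$ and rational $\Pi_j$ with the following properties. Each $R_j$ is positive definite, its blocks are multiples of $I$, $W$ or $W^\top$, and for all $k$,

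$$Z_{k,k-1}(\theta_k-\theta_{k-1})=0,\qquad Z_{k,k-2}(\theta_k-\theta_{k-2})=-\kappa W. \tag{9}$$

*Proof:* Let $\Delta_k=\theta_k-\theta_{k-2}\in(\pi/2,\pi)$. For $k=1,2,3$, consider the equations

$$\sum_j\beta_{kj}=0,\qquad\sum_j\beta_{kj}\cos j\Delta_k=-\tfrac12,\qquad\sum_j\beta_{kj}\frac{1-4j^2\omega^2}{j}\sin j\Delta_k=-2\omega.$$

At $\omega=0$ their determinant is $\frac{128}{15}\cos\Delta_k\sin^7\Delta_k\ne0$. For small rational $\omega$ they thus have a rational solution, which stays bounded as $\omega\to0$.

Give $R_j$ the diagonal blocks $I/3$, the block $\kappa\beta_{kj}W$ in position $(k,k-2)$, and its transpose in position $(k-2,k)$. Then $\sum_jR_j=I$, and $R_j\succ0$ for a small $\kappa$ independent of $\omega$. The equations give $Z_{k,k-2}(\Delta_k)=-\kappa W$ and $Z_{k,k-2}(-\Delta_k)=0$. By (8),

$$Z_{k+1,k}(\theta_{k+1}-\theta_k)=Z_{k-2,k}(\pi-\Delta_k)=-Z_{k,k-2}(-\Delta_k)^\top=0.$$

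It remains to find the $\Pi_j$. Every positive rational is a sum of rational squares, so an $LDL^\top$ factorization gives $R_j=V_j^\top V_j$ with $V_j$ rational and rectangular. Stacking the $V_j$ gives a matrix with orthonormal columns. Rational Householder reflections complete it to a rational orthogonal matrix $Q$. Take $\Pi_j=Q^\top E_jQ$, where $E_j$ is the coordinate projection onto the rows occupied by $V_j$. ∎

### B. A clock and a sensor

We need a clock that the contacts do not disturb, and a sensor that does not disturb the contacts. One extension of the problem provides both. Primes denote the new variables.

*Lemma 4:* Let $I-\Lambda$ be invertible and $\Gamma^\top=\Lambda(I-\Lambda)^{-1}$. Append to the core problem variables $x'$ and non-degenerate constraints $g':=Cx+\Gamma x'\le0$. Add

$$\tfrac12\|g'\|^2+x'^\top g'$$

to the quadratic part of the cost, and suppose that the result is convex. Then $v:=(I-\Lambda)(z'+y')$ satisfies $\dot v=-\Lambda v$, and the core variables satisfy (7) with $b=C^\top v$.

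*Proof:* Let $\tilde v=g'+x'+y'$. Stationarity of the regularized Lagrangian in $x$ and $x'$ gives

$$P^{-1}x=z-y-C^\top\tilde v,\qquad\Gamma^\top\tilde v+g'+x'-z'=0.$$

The second equation says that $(I+\Gamma^\top)\tilde v=z'+y'$, so $\tilde v=v$. It also gives $\dot z'+\dot y'=x'-z'+g'=-\Gamma^\top v$. Multiplying by $I-\Lambda$ completes the proof. ∎

Fix positive rationals $\alpha_0,\alpha_1$ such that

$$e^{-\pi\alpha_0/3}\le\kappa/16,\qquad\tfrac12<\kappa e^{2\pi\alpha_1/3}<1, \tag{10}$$

and put $\lambda_0=\frac12-\alpha_0\omega$, $\lambda_1=\frac12+\alpha_1\omega$ and $\lambda_2=\lambda_1+\omega$. Let $\chi\in\mathbb R^m$ equal $e_1-e_2$ in each of the three groups, and zero elsewhere. We write $y^{(k)}$ for group $k$ of $y$, and identify $\rho$ with its first $3d$ components when convenient.

*Lemma 5:* For small rational $\omega$ there is a rational extension as in Lemma 4, with Hessian and constraint matrix within $\varepsilon/2$ of $3I$ and $I$, and a rational linear form $\psi$ in $(x,x')$, with the following property. For each $p\in\mathbb Q^{3d}$ there is an initial condition, given by a fixed rational affine function of $p$, such that

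$$y^{(k)}(t)=e^{-\lambda_0t}\sin^2(\omega t-\theta_k)\mathbf1+e^{-t/2}p^{(k)}\sin\omega t+\int_0^te^{-(t-t')/2}Z_k\big(\omega(t-t')\big)\rho(t')\,dt', \tag{11}$$

$$\psi(t)=-e^{-\lambda_1t}+\int_0^tG(t-t')\chi^\top\rho(t')\,dt'. \tag{12}$$

The kernel satisfies $1\le e^{\lambda_1t}G(t)\le1/\omega$.

*Proof:* We first design the clock. The function $\phi(t)=e^{-\lambda_0t}(1,\cos2\omega t,\sin2\omega t)^\top$ solves $\dot\phi=-\Lambda_0\phi$, where $\Lambda_0$ is rational and tends to $I/2$ as $\omega\to0$. Let $y^\circ(t)\in\mathbb R^m$ have the first term of (11) as its $k$th group, and zeros elsewhere. Then $y^\circ=E\phi$ with $E$ rational. Put

$$z^\circ=-E\Lambda_0(I-\Lambda_0)^{-1}\phi,\qquad b=z^\circ-y^\circ-P^{-1}\dot y^\circ.$$

Then $b=B\phi$ with $B$ rational, and $(z^\circ,y^\circ)$ solves (7) with $\rho=0$. By Lemma 2(i), the vector $e_1-e_2$ is orthogonal to $\mathbf1$, $W\mathbf1$ and $W^\top\mathbf1$. Lemma 3 therefore gives $\chi^\top E=\chi^\top P^{-1}E=0$, so $\chi^\top b=0$.

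Next we design the sensor. Let $D=d/dt$, in the sense of distributions on $t>0$. Eliminating $z$ and $y$ from (7), and using $\chi^\top b=0$, gives

$$-\chi^\top\big(D(D+1)P^{-1}+I\big)x=(D+1)\chi^\top\rho. \tag{13}$$

By Lagrange interpolation there are rational row vectors $c_0,c_1,c_2$ such that, identically in $s$,

$$-\chi^\top\big(s(s+1)P^{-1}+I\big)=(s+\lambda_1)(s+\lambda_2)c_0+(s+1)(s+\lambda_2)c_1+(s+1)(s+\lambda_1)c_2.$$

Apply Lemma 4 with $\Lambda=\operatorname{diag}(\lambda_1,\lambda_2,\Lambda_0)$, and with $C$ obtained by stacking $\sigma c_1$, $\sigma c_2$ and $\sigma B^\top$. As $\omega\to0$ we have $\|P-I/4\|\to0$ and $\Gamma\to I$. Choosing $\omega$ small, and then a small rational $\sigma>0$, gives convexity and the stated bounds on the matrices.

Initialize the new variables so that $v=(0,0,\phi/\sigma)$. Then $C^\top v=b$. Since $R_1\succ0$, there is a rational $\tilde p$ in the range of $\Pi_1$, linear in $p$, whose first $3d$ components are $p$. The function $e^{-t/2}\tilde p\sin\omega t$ solves $\ddot y+\dot y+Py=0$. Hence the choice

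$$y(0)=y^\circ(0),\qquad z(0)=z^\circ(0)+\omega P^{-1}\tilde p$$

gives (11) by variation of constants.

For $i=1,2$ we have $y'_i=-z'_i$, so $\dot z'_i=-g'_i$. Since $x'_i=(D+1)z'_i$, this becomes

$$(D+\lambda_i)z'_i=-\sigma(1-\lambda_i)c_ix. \tag{14}$$

Define $\psi=c_0x-\sum_{i=1}^2x'_i/(\sigma(1-\lambda_i))$. By (13) and (14),

$$(D+\lambda_1)(D+\lambda_2)\psi=(D+1)\chi^\top\rho.$$

Thus $\psi$ is a combination of $e^{-\lambda_1t}$ and $e^{-\lambda_2t}$ plus the integral in (12), with

$$G(t)=\big[(1-\lambda_1)e^{-\lambda_1t}-(1-\lambda_2)e^{-\lambda_2t}\big]/\omega.$$

This kernel satisfies the stated bounds. The degenerate multipliers are positive at $t=0$, so $\rho$ vanishes near that time. The two coefficients of the combination are therefore rational linear functions of the initial state. By (14), we can set them to $-1$ and $0$ by choosing $z'_i(0)=-y'_i(0)$ for $i=1,2$. This choice does not affect the core variables. ∎

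### C. Contacts and simulation

Given the input $w$, take $a_0$ from Lemma 2 and a small rational $\delta>0$, and set

$$p^{(1)}=-\delta\kappa Wa_0/\sin\theta_1,\qquad p^{(2)}=-\delta(a_0+\mathbf1),\qquad p^{(3)}=0.$$

We use the phase $\tau=\omega t$ and the rescaled correction $\mu(\tau)=e^{t/2}\rho(t)/(\delta\omega)$. The clock in (11) decays more slowly than the other terms, so the contacts become geometrically shorter. The following result makes this precise; it is proved in the Appendix.

*Proposition 6:* Let $q=\sqrt\kappa/4$. For $\delta$ below a threshold independent of $w$, there are disjoint intervals $I_k$ centered at $\theta_k$, $k\ge1$, outside of which $\mu$ vanishes. On $I_k$ only group $k$ of $\mu$ can be non-zero. Its integral $r_k$ over $I_k$ satisfies

$$r_k=\xi_k^++O(\sqrt\delta\,q^k), \tag{15}$$

where $\xi_0=0$, $\xi_1=\kappa Wa_0$, $\xi_2=a_0+\mathbf1+O(\sqrt\delta)$, and

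$$\xi_k=\kappa W\xi_{k-2}^++\xi_{k-3}^-+O(\sqrt\delta\,q^k)\quad\forall\,k\ge3. \tag{16}$$

The term $\xi_{k-3}^-$ is what remains in a group from its previous contact. The odd contacts will carry the computation, and the even ones will erase these remainders.

*Proof of Theorem 1:* We may assume that $\varepsilon<1$ is small enough for (5) to give the rate $1/5$. Define

$$U_n=\kappa^{-n}\xi_{2n-1},\quad a_n=U_n^+\quad(n\ge1),\qquad V_n=\kappa^{-n}\xi_{2n+2}\quad(n\ge0).$$

*Claim I:* For small $\delta$, $U_n=Wa_{n-1}+O(\sqrt\delta\,16^{-n})$ and $V_n=a_n+\mathbf1+O(\sqrt\delta)$.

The assertion on $V_0$ is part of Proposition 6. Suppose that $V_0,\dots,V_{n-1}\ge0$. For $n\ge2$ this gives $\xi_{2n-4}^-=0$, so the first estimate follows from (16) and $q^2=\kappa/16$. For $n=1$ it is exact. Again by (16),

$$V_n=WV_{n-1}+U_n^-+O(\sqrt\delta\,16^{-n}).$$

Substituting $U_n^-=a_n-U_n$, we obtain

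$$V_n-a_n=W(V_{n-1}-a_{n-1})+O(\sqrt\delta\,16^{-n}).$$

The powers of $W$ are bounded and $W\mathbf1=\mathbf1$, so the second estimate holds with a constant independent of $n$. In particular $V_n\ge0$, which completes the induction.

Now take $\delta=\delta_064^{-w}$, for a fixed small rational $\delta_0$. By Claim I, the sequence $a_n$ satisfies (6).

*Claim II:* If the machine does not halt, then $\psi(t)<0$ for all $t$. If it halts, then $\psi(t)>0$ for all large $t$.

For $i=1,2$, let

$$S_i(t)=\int_0^te^{\lambda_1t'}\sum_{k=1}^3\rho_i^{(k)}(t')\,dt'=\delta\int_0^{\omega t}e^{\alpha_1\tau}\sum_{k=1}^3\mu_i^{(k)}(\tau)\,d\tau.$$

On $I_{2n-1}$ and $I_{2n+2}$ we have $\tau=2\pi n/3+O(1)$. By (15) and Claim I, both $r_{2n-1}$ and $r_{2n+2}$ equal $\kappa^n(a_n+O(1))$. Lemma 2 and (10) then give $S_2(\infty)=O(\delta)$. They also give $S_1(\infty)=O(\delta)$ if the machine does not halt, and $S_1(\infty)=\infty$ if it does. By (12),

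$$-1+S_1(t)-S_2(t)/\omega\le e^{\lambda_1t}\psi(t)\le-1+S_1(t)/\omega,$$

which proves the claim for small $\delta_0$.

The initial conditions are bounded uniformly in $w$. We scale them by one positive rational factor so that $\|(z,y)(0)\|<\varepsilon$, where $(z,y)$ now includes the primed variables. Let $H_*$ be the Hessian from Lemma 5. Append a last variable $x_N$, with cost $hx_N^2/2$, and the degenerate constraint

$$\sigma'\psi+x_N\le0.$$

Here $\sigma'>0$ is rational and small enough that $\|A-I\|<\varepsilon$. Start from $z_N=\nu_N=0$. By (3),

$$x_N=\frac{z_N-\nu_N}{1+h},\qquad\dot z_N=-\frac{hz_N+\nu_N}{1+h}. \tag{17}$$

If the machine does not halt, then the trajectory of Claim II, extended by $z_N\equiv\nu_N\equiv0$, solves (2). Uniqueness and (5), applied to the smaller problem, give (a).

Suppose instead that it halts. If $\nu_N\equiv0$, then $x_N\equiv0$ and the other variables follow the trajectory of Claim II. But then $\dot\nu_N=\sigma'\psi>0$ for large $t$, a contradiction. So $\nu_N$ is positive on some interval, and integrating (17) gives (b). ∎

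## IV. Consequences

We apply Theorem 1 to the universal machine mentioned after Definition 1. In each statement below the problem is fixed, and the instance is a rational initial condition.

*Corollary 7:* There are problems of the form (1), with rational data and $A$ invertible, with the following respective properties.

(a) The optimal set is a half-line, the multiplier is unique, and it is undecidable whether (2) converges to the saddle point nearest to the initial condition.

(b) The pair $(H,A)$ is as close to $(3I,I)$ as desired, and it is undecidable whether $x(t)$ ever violates the last constraint.

(c) For a prescribed $R>1$, we have $H\succ0$ and no algorithm computes the exponent $\liminf_{t\to\infty}-t^{-1}\log\|(z,y)(t)\|$ within a factor $R$.

*Proof:* For (a), take $h=0$. The cost is non-negative on the feasible set, and vanishes there exactly on $\{se_N:s\le0\}$. The multiplier is unique because $A$ is invertible. Since $z_N(0)=0$, the nearest saddle point is $(0,\hat\nu)$. By Theorem 1, it is the limit if and only if the machine does not halt.

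For (b), take $h=3$. The multiplier $\nu_N$ leaves zero if and only if the last constraint is violated at some time.

For (c), take a rational $h$ with $0<h<1/(5R^2)$. The exponent is at least $1/5$ if the machine does not halt, and at most $h$ if it does. ∎

Part (a) cannot be strengthened to rule out approximation, as a standard argument shows.

*Proposition 8:* Consider any convex quadratic program with rational data and a saddle point. From a rational initial condition, the limit of the proximal dynamics can be computed to any prescribed accuracy.

*Proof:* The trajectory $\gamma=(z,\nu)$ solves $-\dot\gamma\in\mathcal A(\gamma)$, where $\mathcal A$ is a rational affine monotone map plus the normal cone to $\{\nu\ge0\}$. By [9], for any $u\in\mathcal A(\gamma(0))$,

$$\big\|\gamma(t)-(I+\tfrac tn\mathcal A)^{-n}\gamma(0)\big\|\le2t\|u\|/\sqrt n.$$

The resolvent can be computed exactly by enumerating active sets, so $\gamma(t)$ is computable for rational $t$. The same enumeration describes the set $\mathcal S$ of saddle points as a finite union of rational polyhedra. The distance to each of its points is non-increasing, so

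$$\|\gamma(t)-\gamma(\infty)\|\le2\operatorname{dist}(\gamma(t),\mathcal S).$$

The right side is computable and tends to zero. It suffices to increase $t$ until it is small enough. ∎

Consequently, if the limit differs from the nearest saddle point, then this can be verified in finite time. The question in Corollary 7(a) is thus exactly as hard as the complement of the halting problem. Also, no positive computable function of the size of the initial condition bounds the non-zero displacements from below, since such a bound would decide the question.

*Remark 1:* Degeneracy is essential to the construction. Near a strictly complementary saddle point, positive multipliers stay positive and the others reach zero in finite time. A trajectory converging to such a point therefore eventually stops switching. In our examples, all the matrices are well conditioned except for the entry $h$, but the switching continues at every scale.

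## V. Conclusion

The convergence theorem of [12] cannot be refined into a decidable description of the exact limit, even for one convex quadratic program. Under strong convexity, where exponential stability is known, transient feasibility and the decay exponent of a given trajectory are also beyond the reach of algorithms. Approximations of the limit remain computable.

The construction uses exact data, and we have made no attempt to keep its dimension small. It also relies on a quadratic cost. We do not know whether the same questions are decidable for linear programs, or for the load balancing problem studied in [12].

## Appendix: Proof of Proposition 6

Let $\bar p=p/\delta$, which is bounded uniformly in $w$, and let $Y^{(k)}(\tau)=e^{t/2}y^{(k)}(t)/\delta$. By (11),

$$Y^{(k)}(\tau)=\delta^{-1}e^{\alpha_0\tau}\sin^2(\tau-\theta_k)\mathbf1+\bar p^{(k)}\sin\tau+\int_0^\tau Z_k(\tau-\tau')\mu(\tau')\,d\tau'. \tag{18}$$

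By (4), $Y\ge0$, $\mu\ge0$ and $Y_i\mu_i=0$. Choose $M$ such that, for all inputs,

$$M\ge2\big(\|\kappa Wa_0\|_1+\|a_0+\mathbf1\|_1\big)+1.$$

Let $\tau^*\in(0,\infty]$ be the first phase at which $\int_0^\tau\|\mu\|_1=M$. We prove the estimates up to $\tau^*$, and then show that $\tau^*=\infty$.

*Claim I: The contacts are confined to short intervals.*

Up to $\tau^*$, the last two terms of (18) are $O(1)$. Suppose that a component vanishes at $\tau$, and let $\theta_k$ be the nearest zero of its clock term. Then $|\tau-\theta_k|^2=O(\delta e^{-\alpha_0\theta_k})$. For small $\delta$ this excludes $k\le0$, since $\tau\ge 0>\theta_0$. As $\theta_k=k\pi/3+O(1)$, condition (10) gives

$$|\tau-\theta_k|\le\ell_k:=C_1\sqrt\delta\,q^k$$

for some constant $C_1$. The intervals $I_k=[\theta_k-\ell_k,\theta_k+\ell_k]$ are disjoint and lie in $(0,\infty)$ for small $\delta$.

For each $I_k$ that begins before $\tau^*$, define

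$$\xi_k=-\bar p^{(k)}\sin\theta_k-\int_0^{\theta_k-\ell_k}Z_k(\theta_k-\tau')\mu(\tau')\,d\tau'.$$

Let $J(\tau)$ be the integral of $\mu^{(k)}$ from $\theta_k-\ell_k$ to $\tau$.

*Claim II: $J\le\xi_k^++O(\ell_k)$ on $I_k\cap[0,\tau^*]$, and (15) holds if $I_k\subset[0,\tau^*]$.*

Since $Z$ is Lipschitz and $Z(0)=I$, on this set we have

$$Y^{(k)}(\tau)=\delta^{-1}e^{\alpha_0\tau}\sin^2(\tau-\theta_k)\mathbf1-\xi_k+J(\tau)+O(\ell_k).$$

The continuous function $J_i$ starts at zero and increases only where $Y^{(k)}_i=0$. At those points $J_i\le\xi_{k,i}+O(\ell_k)$, which proves the upper bound. At $\tau=\theta_k$ the clock term vanishes, so $Y\ge0$ gives $J(\theta_k)\ge\xi_k-O(\ell_k)$. Since $J$ is non-negative and non-decreasing, (15) follows.

*Claim III: The $\xi_k$ satisfy (16) and have the stated initial values.*

For $k\ge4$, the antiperiodicity in (8) gives the exact identity

$$\xi_k+\xi_{k-3}=-\int_{\theta_{k-3}-\ell_{k-3}}^{\theta_k-\ell_k}Z_k(\theta_k-\tau')\mu(\tau')\,d\tau'.$$

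All older contacts cancel, together with their errors. Only $I_{k-3}$, $I_{k-2}$ and $I_{k-1}$ contribute. Replacing $\tau'$ by the center of each interval in the argument of $Z_k$, and using $Z(\pi)=-I$ and (9), we obtain

$$\xi_k+\xi_{k-3}=r_{k-3}+\kappa Wr_{k-2}+O(\ell_{k-3}).$$

By Claim II, this is (16). For the first three indices, the definition of $\xi_k$ and (9) give directly

$$\xi_1=\kappa Wa_0,\qquad\xi_2=a_0+\mathbf1+O(\ell_1),\qquad\xi_3=\kappa Wr_1+O(\ell_1).$$

To finish, suppose that $\tau^*<\infty$. Take norms in (16) and sum over the finitely many intervals that begin before $\tau^*$, including the first two. Since $\kappa\|W\|_1\le1/2$,

$$\sum_k\big(\|\xi_k^+\|_1+\|\xi_k^-\|_1\big)\le\frac{M-1}{2}+\frac12\sum_k\|\xi_k^+\|_1+\sum_k\|\xi_k^-\|_1+O(\sqrt\delta).$$

Hence $\sum_k\|\xi_k^+\|_1\le M-1+O(\sqrt\delta)$. By Claim II,

$$M=\int_0^{\tau^*}\|\mu\|_1\le M-1+O(\sqrt\delta),$$

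which is impossible for small $\delta$. Therefore $\tau^*=\infty$. ∎
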